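# A Square-Root Law for Adversarial Load Balancing in Bounded-Degree Networks via Second-Order Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete load balancing while an adversary keeps adding and removing tokens. The network is static and synchronous, every edge carries one token per round, and nodes communicate only with their neighbors. The adversary must admit an offline schedule that uses at most a $(1-\varepsilon)$-fraction of every edge and keeps all loads within $B$ of the average. For $\varepsilon=B=0$, first order balancing is known to keep the imbalance at $O(n)$ on $n$-node graphs of bounded degree.

We obtain three results for such graphs. First, at full rate ($\varepsilon=0$) a deterministic local scheme keeps the imbalance at $O((B+1)\sqrt n)$ forever. It uses long messages, but a clipped second order diffusion, whose messages are single real numbers, loses at most a factor $O(\log n)$. Second, on worst-case graphs no deterministic local scheme does asymptotically better. Third, for $B\ge1$ and small $\varepsilon>0$ the worst-case optimum is $B\min\{1/\varepsilon,\sqrt n\}$, up to factors polylogarithmic in $n$ and $B$.

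The schemes need to know the parameters of the model, but not the graph. They extend to arbitrary degrees and to processors of different speeds.

## I. Introduction

In a running parallel system, jobs arrive and finish while the load is being balanced. The quality of a balancing scheme is then measured by the largest imbalance that it ever permits. Two constraints matter here. Links have bounded capacity, and information about new jobs travels only one hop per round.

Muthukrishnan and Rajaraman [17] modeled this situation by an adversary whose changes must respect the capacity of every cut. They proved that a local rule keeps the imbalance bounded if the adversary stays below the full capacity. Anshelevich, Kempe, and Kleinberg [5] removed this restriction, with a bound that is linear in the number of nodes. The rule in both papers is of *first order*: the flow over an edge depends only on the current load difference. In a first order diffusion a steady flow needs a steady slope, so a linear imbalance already occurs on a path.

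*Second order* diffusion [16] remembers the previous flow and can move load without a slope. Akbari, Berenbrink, Elsässer, and Kaaser [3] analyzed its discrete version for a fixed set of tokens. Their work points to the costs of momentum: amplified rounding errors, overshooting wavefronts, and negative load. This raises the question whether momentum can be controlled well enough to help when the load never stops changing. More generally, what is the smallest imbalance that any local scheme can maintain?

We answer this for deterministic schemes on worst-case graphs of bounded degree. At full rate, and under the cut condition of [5], the answer is $\Theta(\sqrt n)$. The upper bound uses a second order process to compute a smoothing flow, of which only a clipped part is executed. The lower bound hides the adversary's choices at the ends of long paths. We also determine, up to polylogarithmic factors, how the answer changes when the adversary leaves some capacity unused.

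## II. Models and Results

*a) Heterogeneous Networks:* Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and maximum degree $d$. Node $i$ has speed $s_i\ge1$. We write $\mathbf s=(s_i)$, $S=\operatorname{diag}(\mathbf s)$, and $s=\sum_is_i$. In a *homogeneous* network all speeds are $1$, so $s=n$. For $U\subseteq V$ let $\partial U$ be the set of edges leaving $U$, and let $z(U)=\sum_{i\in U}z_i$ and $s(U)=\sum_{i\in U}s_i$. The *level* of node $i$ under a load vector $x$ is $x_i/s_i$. Define
$$\|x\|_s=\max_i\frac{|x_i|}{s_i},\qquad \operatorname{imb}(x)=\max_i\Big|\frac{x_i}{s_i}-\frac{\sum_jx_j}{s}\Big| .$$
The *imbalance* $\operatorname{imb}$ is a seminorm.

A flow $y$ satisfies $y_{ij}=-y_{ji}$. After orienting the edges we regard it as a vector in $\mathbb R^E$. Its net outflow is $(Dy)_i=\sum_jy_{ij}$, and $\operatorname{imb}(Dy)=\|Dy\|_s\le d\|y\|_\infty$. We write $\operatorname{clip}_\lambda$ for entrywise truncation to $[-\lambda,\lambda]$.

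*b) Adversarial Arrivals:* In round $t\ge0$ the adversary adds $b_i(t)\in\mathbb Z$ tokens to each node $i$. Then neighbors exchange messages, and the scheme sends a flow $y(t)\in\{-1,0,1\}^E$. Thus $x(0)=0$ and
$$x(t+1)=x(t)+b(t)-Dy(t).$$
As in [3], loads may formally become negative. Section VII shows when this does not happen. For a set $I$ of rounds we write $b[I]=\sum_{t\in I}b(t)$, and likewise for flows.

**Definition 1** (Feasibility). Let $\rho=1-\varepsilon$. The sequence $b$ is *$(\rho,B)$-feasible* if there are real *reference flows* $y^*(t)$ with $\|y^*(t)\|_\infty\le\rho$ such that the loads $x^*(t)=\sum_{t'<t}(b(t')-Dy^*(t'))$ satisfy $\operatorname{imb}(x^*(t))\le B$ for all $t$.

The reference flows may depend on the future. For $B=0$ and homogeneous networks, the max-flow min-cut theorem turns Definition 1 into the cut condition of [5], [17].

A scheme is *local* if the flow over an edge $e$ in round $t$ depends only on those $b_i(t')$, $t'\le t$, for which $i$ is within distance $t-t'+1$ of an endpoint of $e$. All schemes in this paper are deterministic. Our schemes use a common clock, know $d,s,B,\varepsilon$, and compute with real numbers, as continuous diffusion does. The lower bounds also allow full knowledge of the graph.

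*c) Earlier Work:* For a fixed set of tokens, the second order scheme (SOS) improves the dependence on the spectral gap quadratically over the first order scheme (FOS) [16]. Its rounding errors and negative load are bounded in [3]. Randomized balancing over matchings reaches discrepancy 3 within the spectral time bound [9].

For $(1,0)$-feasible sequences the proof in [5] gives imbalance $O(dn)$. We know of no earlier sublinear bound for local schemes on all graphs of bounded degree. Stability of diffusion under a different arrival model is shown in [10]. For single-destination routing in changing networks, the buffers of [6] are larger by a factor $O(n)$ than the number of packets stored by an optimal schedule. On single-destination trees, logarithmic buffers are necessary and sufficient for protocols of constant locality [12], [19]. General topologies are listed as an open problem in [15].

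### A. New Results

*Result I.* At full rate, imbalance $O((B+d\log s)\sqrt{ds})$ is maintained by a clipped SOS whose messages are single numbers (Theorem 3). With node identifiers, long messages, and unrestricted local computation, the bound improves to $O((B+d\log 2d)\sqrt{ds})$ (Theorem 5).

*Result II.* For $3\le d\le n$ there are homogeneous networks on which every local scheme has imbalance $\Omega((B+1)\sqrt{dn})$ at full rate (Theorem 7). So the worst-case optimum for homogeneous networks is
$$\Theta\big((B+1)\sqrt{dn}\big)\qquad\text{if } d=O(1)\text{ or }B\ge d\log d .$$
For $B\ge2$ the lower bound holds even for centralized online schemes.

*Result III.* For $\varepsilon>0$ a local scheme maintains imbalance $O((B+d\log N)\log^3N/\varepsilon)$, where $N=O(s+B+1/\varepsilon)$ (Theorem 9). Theorem 7 gives a nearly matching lower bound. Consider homogeneous networks of constant degree $d\ge4$, with $B\ge1$ and $\varepsilon$ below an absolute constant. Their worst-case optimum is $B\min\{1/\varepsilon,\sqrt n\}$, up to factors polylogarithmic in $n$ and $B$.

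## III. General Framework for Full Rate

In this section we reduce the dynamic problem to a static one. We begin by disposing of integrality, using cumulative rounding as in [4].

**Observation 1.** A local scheme with real flows in $[-1,1]$ can be turned into one with flows in $\{-1,0,1\}$. The imbalance grows by at most $d$.

*Proof.* On each oriented edge, let the total flow sent so far be the floor of the total real flow. It changes by at most one per round, and its error is less than one. ∎

### A. The Batch Scheme

Fix an integer $\tau$ and let $I_k=[k\tau,(k+1)\tau)$. A *smoother* is a distributed procedure that takes a vector $u\in\mathbb R^V$ and computes, in $\tau$ rounds, a flow $h$ with $\|h\|_\infty\le2\tau$. The scheme starts with $v_0=0$ and does the following for each $k\ge0$.

1. During $I_{k+1}$ it applies the smoother to $u_k=v_k+b[I_k]$ and obtains $h$.
2. It sets $f_k=\operatorname{clip}_\tau(h)$ and $v_{k+1}=u_k-Df_k$.
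3. In each round of $I_{k+2}$ it sends the flow $f_k/\tau$.

The analysis in [5] bounds the load of every set by a concave quadratic function of its size. We add a term for the boundary of the set, which permits a much flatter quadratic. For $\gamma>0$ let
$$g(m)=\frac{m(s-m)}{2\gamma},\qquad Q(c)=\max_{m\in\mathbb R}\,(g(m)-cm).$$

**Definition 2.** A vector $z$ with $z(V)=0$ is *$\lambda$-bounded* if $z(U)\le g(s(U))+\lambda|\partial U|$ for all $U\subseteq V$.

Taking $U=\{i\}$ and $U=V\setminus\{i\}$ shows that such a vector satisfies
$$\|z\|_s\le s/(2\gamma)+d\lambda. \tag{1}$$

**Definition 3.** A smoother is *$\gamma$-good* if the following holds. Whenever $z$ is $2\tau$-bounded and $\operatorname{imb}(u-z)\le B$, the output $h$ on input $u$ satisfies
$$P_h(c):=\sum_i\big((z-Dh)_i-cs_i\big)_+\le Q(c)+\tau\qquad\text{for all }c\in\mathbb R .$$

The additive error $\tau$ is what allows the smoother to be local. The next lemma shows that clipping removes this error, so that it does not accumulate.

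**Lemma 1.** With a $\gamma$-good smoother, the batch scheme has imbalance at most $s/(2\gamma)+5d\tau+B$ on every $(1,B)$-feasible sequence.

*Proof.* We show by induction that $z_k=v_k-x^*(k\tau)$ is $\tau$-bounded. This is true for $z_0=0$. If it is true for $z_k$, then
$$z=z_k+Dy^*[I_k]=u_k-x^*((k+1)\tau)$$
is $2\tau$-bounded, and $\operatorname{imb}(u_k-z)\le B$. Moreover, $z_{k+1}=z-Df_k$.

Fix a set $U$. If $h$ sends at least $\tau$ out of $U$ over every edge of $\partial U$, then $z_{k+1}(U)=z(U)-\tau|\partial U|$, as required. Otherwise $h-f_k$ sends at most $\tau$ out of $U$ over every edge of $\partial U$, and at most $0$ over one of them. Since $z_{k+1}=(z-Dh)+D(h-f_k)$, for every $c$ we get
$$z_{k+1}(U)\le cs(U)+P_h(c)+\tau(|\partial U|-1)\le cs(U)+Q(c)+\tau|\partial U| .$$
For $c=g'(s(U))$ the right side is $g(s(U))+\tau|\partial U|$. This completes the induction.

For $t\in I_{k+2}$ the load is $x(t)=z_k+x^*(t)+Df$, where $f$ is $y^*[[k\tau,t)]$ minus a fraction of $f_k$. Thus $\|f\|_\infty\le4\tau$. A representation of the same form, with $k=0$, holds for $t<2\tau$. Now apply (1). ∎

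### B. Thresholds with Many Nodes

Both of our smoothers ignore the addition of a multiple of $\mathbf s$ to $u$. When checking Definition 3 we may therefore assume $\|u-z\|_s\le B$.

For a flow $h$ with $\|h\|_\infty\le2\tau$, let $w=S^{-1}(u-Dh)$ be the resulting levels. Define
$$\nu(c,r)=s\big(\{i:|w_i-c|\le r\}\big),\qquad \operatorname{def}(U)=2\tau|\partial U|-(Dh)(U).$$
The *deficiency* $\operatorname{def}(U)$ is the outgoing capacity that $h$ leaves unused. The following lemma says that a threshold $c$ with many nodes near it has room for errors.

**Lemma 2.** Let $z$ be $2\tau$-bounded, $\|u-z\|_s\le B$, and $r\ge B$. Let $U^+=\{i:w_i>c+r\}$ and $U^-=\{i:w_i\ge c-r\}$. Then
$$2P_h(c)\le2Q(c)+2r\,\nu(c,r)-\frac{\nu(c,r)^2}{4\gamma}+\operatorname{def}(U^+)+\operatorname{def}(U^-).$$

*Proof.* Let $a=S^{-1}(z-Dh)$, so that $|a_i-w_i|\le B$. Then $a_i>c$ on $U^+$ and $a_i<c$ outside $U^-$. Hence
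$$2P_h(c)=\sum_{i\in U^+}s_i(a_i-c)+\sum_{i\in U^-}s_i(a_i-c)+\sum_{i\in U^-\setminus U^+}s_i|a_i-c| .$$
The last sum is at most $2r\,\nu(c,r)$. Let $m_0$ attain the maximum that defines $Q(c)$. For every set $U$,
$$\sum_{i\in U}s_i(a_i-c)\le g(s(U))-cs(U)+\operatorname{def}(U)=Q(c)-\frac{(s(U)-m_0)^2}{2\gamma}+\operatorname{def}(U).$$
Since $s(U^-)-s(U^+)=\nu(c,r)$, the two squares add up to at least $\nu(c,r)^2/2$. ∎

## IV. Second Order Diffusion Processes

We now construct two good smoothers. Each has an error scale $\theta\ge B$ and uses batches of length
$$\tau=8\big\lceil\theta\sqrt{s/d}\,\big\rceil .$$
Each is $\gamma$-good for some $\gamma=\Theta(\tau/\theta^2)$. Lemma 1 and Observation 1 then give imbalance $O(\theta\sqrt{ds})$. Both approximate the most balancing flow of capacity $2\tau$, which is the graph version of total variation denoising [20].

### A. Clipped SOS

Let $\theta=B+50d\ln s$, $\alpha=\theta^2/(d\tau^2)$, and $\beta=(\sqrt{3d}-\sqrt\alpha)/(\sqrt{3d}+\sqrt\alpha)$. Starting from $h^0=h^{-1}=0$, perform $\tau$ steps of
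$$\hat h=h^k+\beta(h^k-h^{k-1}),\qquad \hat w=S^{-1}(u-D\hat h),$$
$$h^{k+1}_{ij}=\operatorname{clip}_{2\tau}\Big(\hat h_{ij}+\frac{\hat w_i-\hat w_j-\alpha\hat h_{ij}}{3d}\Big), \tag{2}$$
and output $h^\tau$. In each step, node $i$ sends only the number $\hat w_i$ to its neighbors.

**Theorem 3.** The batch scheme with the smoother (2) has imbalance $O((B+d\log s)\sqrt{ds})$ on every $(1,B)$-feasible sequence.

*Proof.* We show that the smoother is $\gamma$-good for $\gamma=\tau/(30\theta^2)$. Let $h^\circ$ minimize
$$\Phi(h)=\frac12\sum_i\frac{(u-Dh)_i^2}{s_i}+\frac\alpha2\|h\|_2^2\qquad\text{subject to }\|h\|_\infty\le2\tau,$$
and let $w$ be its levels. The optimality conditions say that $h^\circ_{ij}=\operatorname{clip}_{2\tau}((w_i-w_j)/\alpha)$. So an edge with $w_i>w_j$ and $h^\circ_{ij}<2\tau$ satisfies
$$w_i-w_j\le2\alpha\tau\le\theta,\qquad(2\tau-h^\circ_{ij})(w_i-w_j)\le\alpha\tau^2=\theta^2/d. \tag{3}$$

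Apply Lemma 2 to $h^\circ$ with $r=\theta(1+X)$, where $X$ is exponentially distributed with mean $1$. The density of $r$ at a point $r'$ is at most $\Pr[r\ge r']/\theta$. Let $Z=U^-\setminus U^+$.

Only edges as in (3) contribute to the deficiencies. Such an edge leaves $U^+$ exactly if $r\in[w_j-c,w_i-c)$. This forces $w_j>c$, and so it has probability at most $(w_i-w_j)\Pr[j\in Z]/\theta$. Symmetrically, the edge leaves $U^-$ with probability at most $(w_i-w_j)\Pr[i\in Z]/\theta$. By (3),
$$\mathbb E\big[\operatorname{def}(U^+)+\operatorname{def}(U^-)\big]\le\theta\,\mathbb E|Z|\le\theta\,\mathbb E\,\nu(c,r).$$
Since $(2r+\theta)\nu-\nu^2/(4\gamma)\le\gamma(2r+\theta)^2$, we obtain
$$P_{h^\circ}(c)-Q(c)\le\frac{\gamma\theta^2}2\,\mathbb E(3+2X)^2=\frac{29}2\gamma\theta^2\le\frac\tau2 .$$

It remains to show that $\|h^\tau-h^\circ\|_1\le\tau/4$, because then $P_{h^\tau}(c)\le P_{h^\circ}(c)+\tau/2$. The function $\Phi$ is $\alpha$-strongly convex and its gradient is $3d$-Lipschitz. Iteration (2) is the accelerated projected gradient method for these constants. By [7, Theorem 10.42],
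$$\Phi(h^k)-\Phi(h^\circ)\le\big(1-\sqrt{\alpha/(3d)}\big)^k\Big(\Phi(0)-\Phi(h^\circ)+\frac\alpha2\|h^\circ\|_2^2\Big).$$
For $k=\tau$ the first factor is at most $e^{-\theta/(2d)}\le s^{-25}$. By convexity the second is at most $|E|(4\tau\operatorname{imb}(u)+2\alpha\tau^2)$. From (1) and $\tau\le16\theta\sqrt{s/d}$ we get $\operatorname{imb}(u)/(\alpha\tau)\le543s^2$. The left side is at least $\frac\alpha2\|h^\tau-h^\circ\|_2^2$. Therefore
$$\|h^\tau-h^\circ\|_1^2/\tau^2\le s^{-25}|E|^2(8\cdot543s^2+4)\le1100s^{-19}\le1/16. \qquad∎$$

### B. Nonlinear SOS

The remaining upper bounds need a process with exponentially small overshoot. We obtain one by letting the pressure at a node grow exponentially with its excess. The method is a local, unnormalized variant of Sherman's area convexity [21], [13], with the dual extrapolation step of Nesterov [18].

**Lemma 4.** Consider a graph with $n$ nodes and degrees at most $d$, not necessarily connected. Each node has a compact interval $X_i$, and each edge has a price $\pi_e$. Let $\lambda>0$ and $K\in\mathbb N$. In $4K$ rounds, with $O(1)$ numbers per message and without knowing $n$, the nodes can compute a flow $f$ with $\|f\|_\infty\le\lambda$ and the following property.

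Let $\delta_i=\operatorname{dist}((Df)_i,X_i)$. For every flow $f^*$ with $\|f^*\|_\infty\le\lambda$ and $(Df^*)_i\in X_i$ for all $i$,
$$\sum_{i:\,\delta_i>0}\exp\Big(\frac{K\delta_i}{6d\lambda}\Big)\le4dn+\frac K\lambda\langle\pi,f^*-f\rangle. \tag{4}$$

*Proof.* Write the interval constraints on $y=f/\lambda$ as $Ay\le\omega$, where $A$ consists of the rows of $D$ and $-D$. We may assume that $y^*=f^*/\lambda$ exists, so that $\omega_r\ge-d$ for every row $r$. A row with $\omega_r>d$ is never violated, and we replace its $\omega_r$ by $d$. Write $r\sim e$ if $A_{re}\ne0$.

*The process.* The state $\xi=(\chi,m)$ consists of an excess $\chi_r$ per row and a momentum $m_e$ per edge. It starts at $0$. With $\kappa=6d$ define
$$q_r=e^{\chi_r/\kappa},\qquad\psi_e=\sum_{r\sim e}q_r,\qquad H(\xi)=\sum_rq_r+\sum_e\sqrt{m_e^2+\psi_e^2}.$$
The function $H$ is convex. Its gradient $(p,y)$ satisfies $0\le p_r\le2dq_r/\kappa$ and $|y_e|\le1$. Let $F(p,y)=(Ay-\omega,\,-\pi-A^Tp)$. One step is
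$$\xi'=\xi+F(\nabla H(\xi)),\qquad\xi^+=\xi+F(\nabla H(\xi')),$$
and takes four rounds. Write $\nabla H(\xi')=(p',y')$. The output $f$ is $\lambda$ times the average of $y'$ over $K$ steps.

*One step.* We claim that
$$H(\xi^+)-H(\xi)\le\langle\nabla H(\xi'),\xi^+-\xi\rangle. \tag{5}$$
The Hessian of $(m,\psi)\mapsto\sqrt{m^2+\psi^2}$ is at most $I/\psi$. Along any line, Cauchy–Schwarz gives $\dot\psi_e^2\le\psi_e\ddot\psi_e$. So the second derivative of $H$ in a direction $(\dot\chi,\dot m)$ is at most $\frac{3d}{\kappa^2}\sum_rq_r\dot\chi_r^2+\sum_e\dot m_e^2/\psi_e$.

Let $\mathcal U$ be the convex set of states whose excesses differ from those of $\xi$ by at most $\kappa$. It contains $\xi'$ and $\xi^+$. On $\mathcal U$ each $q_r$ is within a factor $3$ of its value at $\xi$. Hence the Hessian on $\mathcal U$ is dominated by
$$\|(\dot\chi,\dot m)\|^2:=\frac{9d}{\kappa^2}\sum_rq_r\dot\chi_r^2+3\sum_e\frac{\dot m_e^2}{\psi_e},$$
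where from now on $q$ and $\psi$ are evaluated at $\xi$. Let $\Delta=(\Delta p,\Delta y)=\nabla H(\xi')-\nabla H(\xi)$. Its dual norm is given by
$$\|\Delta\|_*^2=\frac{\kappa^2}{9d}\sum_r\frac{(\Delta p_r)^2}{q_r}+\frac13\sum_e\psi_e(\Delta y_e)^2 .$$

Let $\mathcal D(\cdot)=H(\cdot)-H(\xi')-\langle\nabla H(\xi'),\cdot-\xi'\rangle\ge0$. Let $v$ have the entries $\kappa^2\Delta p_r/(9dq_r)$ and $\psi_e\Delta y_e/3$. Since $|\Delta p_r|\le6dq_r/\kappa$, we have $\xi+v\in\mathcal U$, and so
$$0\le\mathcal D(\xi+v)\le\mathcal D(\xi)-\langle\Delta,v\rangle+\tfrac12\|v\|^2=\mathcal D(\xi)-\tfrac12\|\Delta\|_*^2 .$$
On the other hand, $\xi^+-\xi'=(A\Delta y,-A^T\Delta p)$. By Cauchy–Schwarz,
$$2\mathcal D(\xi^+)\le\|\xi^+-\xi'\|^2\le\frac{9d^2}{\kappa^2}\sum_e\psi_e(\Delta y_e)^2+3d\sum_r\frac{(\Delta p_r)^2}{q_r}=\frac{27d^2}{\kappa^2}\|\Delta\|_*^2 .$$
Thus $\mathcal D(\xi^+)\le\mathcal D(\xi)$, which is (5).

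*All steps.* By (5), one step increases $H(\xi)-\langle m,y^*\rangle$ by at most
$$\langle p',Ay^*-\omega\rangle+\langle\pi,y^*-y'\rangle\le\langle\pi,y^*-y'\rangle .$$
This quantity starts at $2n+4|E|\le4dn$ and is always at least $\sum_rq_r$. After $K$ steps $\chi=K(Af/\lambda-\omega)$, and (4) follows. ∎

### C. Removing the Logarithm

**Theorem 5.** With node identifiers and no limit on message length or local computation, there is a local scheme with imbalance $O((B+d\log2d)\sqrt{ds})$ on every $(1,B)$-feasible sequence.

In this subsection
$$\theta=B+96d\ln(4d),\qquad\gamma=\tau/(201\theta)^2,\qquad\Gamma=20000\,\gamma\le\tau/(2\theta^2).$$
Let $h^\circ$ minimize $\sum_i(u-Dh)_i^2/s_i$ subject to $\|h\|_\infty\le2\tau$, and let $w$ and $\nu$ refer to $h^\circ$. The pair $(w,h^\circ)$ satisfies
$$s_jw_j=(u-Dh)_j,\qquad|h_{jl}|\le2\tau,\qquad w_j>w_l\ \Rightarrow\ h_{jl}=2\tau. \tag{6}$$
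A *local solution at $i$* is a pair $(\tilde w,\tilde h)$ that satisfies (6) at all nodes within distance $\tau/4$ of $i$ and on all edges incident to them. The smoother has three steps, which together take at most $\tau$ rounds.

1. Node $i$ collects its neighborhood and computes the infimum $w_i^-$ and the supremum $w_i^+$ of $\tilde w_i$ over all local solutions at $i$. These are finite, and $w_i^-\le w_i\le w_i^+$.
2. Every edge with $w_i^->w_j^+$ is *frozen* at $h_{ij}=2\tau$. This agrees with $h^\circ$.
3. On the other edges, Lemma 4 is applied with $\lambda=2\tau$, $K=\tau/8$, and $\pi=0$. The interval $X_i$ expresses that the final level of $i$ lies in $[w_i^-,w_i^+]$. The flow $h^\circ$ meets these constraints.

Call a threshold $c$ *regular* if $\nu(c,r)\le\Gamma r$ for all $r>0$. No level equals a regular threshold. We first show that every node determines on which side of a regular threshold it lies.

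**Lemma 6.** Let $c$ be regular. If $w_i>c$ then $w_i^->c$, and if $w_i<c$ then $w_i^+<c$.

*Proof.* By symmetry let $w_i>c$. Suppose that a local solution at $i$ has $\tilde w_i<c'$, where $c'=c+1/(2\Gamma)$. Let $A=\{j:w_j>c,\ \tilde w_j<c'\}$. Let $A_k$ be the part of $A$ within distance $k$ of $i$, and let $n_k=|A_k|$.

If $j\in A$ has a neighbor $l\notin A$, then $w_j>w_l$ or $\tilde w_j<\tilde w_l$. In both cases $\tilde h_{jl}\le h^\circ_{jl}$. For $k\le\tau/4$ we therefore have
$$\sum_{j\in A_k}s_j(w_j-\tilde w_j)=\big(D(\tilde h-h^\circ)\big)(A_k)\le4\tau d\,(n_{k+1}-n_k).$$
By regularity, the $m$-th smallest level in $A_k$ is at least $c+m/\Gamma$. So the left side is at least $n_k^2/(2\Gamma)$. With $Y=(\tau/48)^2\ge8\Gamma\tau d$ we get $n_{k+1}-n_k\ge n_k^2/Y$.

The integers $n_k$ thus increase strictly and reach $\sqrt Y$ within $\sqrt Y$ steps. After that, successive doublings take at most $\sqrt Y+1,\ \sqrt Y/2+1,\dots$ steps. Hence $n_k>n$ for some $k\le3\sqrt Y+\log_2n+1$. This is at most $\tau/4$ because $\tau\ge96\sqrt n$, a contradiction. ∎

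*Proof of Theorem 5.* We show that the smoother is $\gamma$-good. Let $a=S^{-1}(z-Dh)$ and $a^\circ=S^{-1}(z-Dh^\circ)$.

*Strips.* A *strip* is the set $Z$ of nodes whose level $w_i$ lies between two regular thresholds $c'<c''$. By Lemma 6 all edges of $\partial Z$ are frozen, so
$$\sum_{i\in Z}s_ia_i=\sum_{i\in Z}s_ia_i^\circ. \tag{7}$$
Step 3 runs on $Z$ independently of the other nodes. Thus (4) gives $\sum_{i\in Z,\,\delta_i>0}e^{\delta_i/(96d)}\le4d|Z|$. Again by Lemma 6, $a_i$ is within $B+\delta_i/s_i$ of $[c',c'']$ for all $i\in Z$. Using $x_+\le96d\,e^{x/(96d)}$ and $96d\le\theta$, we obtain for all $t\ge0$
$$\sum_{i\in Z}s_i\big(\operatorname{dist}(a_i,[c',c''])-\theta-t\big)_+\le\theta\,s(Z)\,e^{-t/\theta}. \tag{8}$$

*Finding regular thresholds.* Fix $c$. For $h^\circ$ the deficiencies in Lemma 2 vanish, so
$$\frac{\nu(c,r)^2}{4\gamma}-2r\,\nu(c,r)\le2\big(Q(c)-P_{h^\circ}(c)\big)\qquad(r\ge B). \tag{9}$$
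Taking $r=B$ shows that $Q(c)-P_{h^\circ}(c)\ge-2\gamma B^2$. Define $r_0>0$ by $\gamma r_0^2=Q(c)-P_{h^\circ}(c)+\tau$. Then $r_0\ge200\theta$, and our goal becomes
$$P_h(c)-P_{h^\circ}(c)\le\gamma r_0^2 .$$
By (9), $\nu(c,r)\le9\gamma r$ for all $r\ge r_0$.

Let $r\ge r_0$ and $|c'-c|\le r$. For $r'\ge r$ we have $\nu(c',r')\le\nu(c,2r')\le\Gamma r'$. So if $c'$ is not regular, then $\nu(c',r')>\Gamma r'$ for some $r'<r$. By the Vitali covering lemma, these points $c'$ have total measure at most $10\,\nu(c,2r)/\Gamma<r/100$. With $r_k=2^kr_0$ we can therefore choose regular thresholds $c_k^-<c<c_k^+$ with
$$r_k/100\le|c_k^\pm-c|<r_k/50\qquad(k=0,1,\dots).$$
They partition $V$ into strips.

*Adding up.* The middle strip has $s(Z)\le9\gamma r_0$. By (8) with $t=0$, it contributes at most $9\gamma r_0(r_0/50+2\theta)\le0.27\gamma r_0^2$ to $P_h(c)$.

On the strip between $c_k^+$ and $c_{k+1}^+$ we have $a_i^\circ>c$. By (7), this strip contributes $\sum_is_i(c-a_i)_+$ to $P_h(c)-P_{h^\circ}(c)$. The strip between $c_{k+1}^-$ and $c_k^-$ contributes $\sum_is_i(a_i-c)_+$. These two strips have total speed at most $9\gamma r_k$. Apply (8) with $t=r_k/200$. All outer strips together contribute at most
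$$\sum_{k\ge0}9\gamma\theta r_ke^{-r_k/(200\theta)}\le1800\gamma\theta^2\sum_{k\ge0}2^ke^{-2^k}\le0.05\gamma r_0^2 .$$
The total is less than $\gamma r_0^2$. ∎

## V. Lower Bounds

In this section all networks are homogeneous.

**Theorem 7.** There is a constant $c>0$ such that the following holds for all sufficiently large $n$.

1. Let $3\le d\le n$ and $B\ge0$. There is a graph with at most $n$ nodes and degree at most $d$ on which every local scheme reaches imbalance $c(B+1)\sqrt{dn}$ for some $(1,B)$-feasible sequence.
2. Let $0<\varepsilon\le c$ and $B\ge1$. There is a graph with at most $n$ nodes and degree at most $4$ on which every local scheme reaches imbalance
$$cB\min\Big\{\sqrt{\frac n{\log n}},\ \frac1{\varepsilon\log(1/\varepsilon)}\Big\}$$
for some $(1-\varepsilon,B)$-feasible sequence.

For $B\ge2$ both statements hold for all online schemes, local or not.

The adversary repeatedly pairs nearly equal loads and splits each pair. This idea is familiar from the carpool problem [1] and from cup games [14]. Our task is to enforce the pairing on a fixed graph.

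Both graphs contain an even number $K$ of *legs*. A leg is a path of $2\ell$ nodes, where $\ell\ge2$. Its first $\ell$ nodes form its *head* and the others its *tail*. Only head nodes have further edges. The nodes outside the legs form the *hub*.

* In the *clique graph* the hub is empty, and any two heads are joined by one edge.
* In the *sorting graph* the hub is a sorting network with $K$ channels and depth $O(\log K)$, which exists by [2]. There is one node for each channel and layer. Consecutive nodes of a channel are adjacent, and each comparator adds two cross edges. Leg $i$ is joined to input $i$ by one edge. Outputs $2j-1$ and $2j$ are adjacent for every $j$.

Let $n_H$ be the number of hub nodes, and let $m$ be the number of edges that are not inside a leg.

**Lemma 8.** Let $\rho\ge1/2$. Suppose that on one of these graphs a local scheme has imbalance at most $W$ for all real-valued $(\rho,B)$-feasible sequences. Then
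$$W+B\ge\frac{(B+1)K}{128\,(4+2\varepsilon m+n_H/\ell)} .$$
For $\rho=1$, integral sequences suffice. For $B\ge1$, the scheme only needs to be online.

*Proof.* Let $z=x-x^*$ and $W'=W+B$. Then $\|z\|_\infty\le W'$ at all times, and round $t$ adds $D(y^*(t)-y(t))$ to $z$. The adversary works in phases of $T$ rounds, where $T=\ell-1$ if $B<1$ and $T=\lfloor B\rfloor\ell$ otherwise. In both cases $\sigma:=T/\ell\ge(B+1)/4$.

*One phase.* Let $\zeta_i$ be the average of $z$ over leg $i$ at the start of the phase. Define $\phi\in\mathbb R^V$ to be $\zeta_i$ on leg $i$. At a hub node, let $\phi$ be the value that the sorting network carries there on input $\zeta$.

Sort the legs by $\zeta$, and pair the first with the second, the third with the fourth, and so on. The pairs are connected by node-disjoint *routes*, along each of which $\phi$ changes on at most one edge. In the clique graph the route is the direct edge. In the sorting graph it follows the two values to their adjacent outputs.

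For each pair, the reference flow sends $\rho$ per round from the tail of one leg, along the route, to the tail of the other. The direction is fixed during the phase and is chosen below. On every other edge with $\phi_v>\phi_{v'}$ it sends $\rho$ from $v$ to $v'$. The remaining edges carry nothing. The directions are hidden as follows.

* If $B<1$, the pair flows start and end at the last nodes of the legs, and $b(t)=Dy^*(t)$. Then $x^*=0$. Only the injections at these last nodes depend on the directions, and they are at distance at least $\ell$ from all edges outside the legs.
* If $B\ge1$, each tail node serves as the endpoint for $\lfloor B\rfloor$ rounds. The adversary again injects $Dy^*(t)$, but postpones the part caused by the pair flows to the first round of the next phase. Then $\operatorname{imb}(x^*)\le B$.

In both cases the flows of the scheme outside the legs do not depend on the directions during this phase.

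Let $\Delta$ denote the change over the phase. For each leg, $\Delta\zeta_i$ is $\pm\rho T/(2\ell)$ plus a term that does not depend on the directions. Choose the direction of each pair so that one of its legs has $|\Delta\zeta_i|\ge\sigma/4$. Then
$$\|\Delta\zeta\|_2^2\ge K\sigma^2/32. \tag{10}$$

Each round adds $\sum_{\{v,v'\}\in E}(\phi_v-\phi_{v'})(y^*_{vv'}-y_{vv'})$ to $\langle\phi,z\rangle$. Edges inside legs contribute $0$. Any other edge off the routes contributes at least $-2\varepsilon W'$. The differences of $\phi$ along the routes add up to at most $2W'$, so all routes together contribute at least $-4W'$. Therefore
$$-\sigma\ell W'(4+2\varepsilon m)\le\langle\phi,\Delta z\rangle=\ell\,\Delta\big(\|\zeta\|_2^2\big)-\ell\|\Delta\zeta\|_2^2+\sum_{v\in\text{hub}}\phi_v\Delta z_v. \tag{11}$$

*Many phases.* In the sorting graph only one edge leaves each leg, so $\|\Delta\zeta\|_\infty\le\sigma$. Minimum and maximum are $1$-Lipschitz in the maximum norm. Hence each $\phi_v$ changes by at most $\sigma$ from one phase to the next. By summation by parts, the hub terms of $p$ phases add up to at most $pn_H\sigma W'+2n_HW'^2$. The terms $\Delta(\|\zeta\|_2^2)$ add up to at most $KW'^2$.

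Average (11) over $p$ phases, use (10), and let $p\to\infty$. This gives
$$\ell K\sigma^2/32\le\sigma W'\big(\ell(4+2\varepsilon m)+n_H\big). \qquad∎$$

*Proof of Theorem 7.* For the first statement take the clique graph with $K=2\lfloor\sqrt{dn}/12\rfloor$ and $\ell=\lceil K/(d-2)\rceil+1$. Each head node receives at most $d-2$ connecting edges, and there are at most $6K^2/d+4K\le n$ nodes. Lemma 8 gives $W+B\ge(B+1)K/512$.

For the second statement take the sorting graph with $\ell=n_H$. Since $n_H,m=O(K\log K)$, we can choose $K=\Theta(\min\{\sqrt{n/\log n},1/\varepsilon\})$. Consider any real-valued $(\rho,B-1)$-feasible sequence, and round down its cumulative injections at each node. The result is integral and $(\rho,B)$-feasible, and imbalances change by at most $1$. So Lemma 8 applies with $W+1$ and $B-1$. It gives
$$W+B=\Omega\Big(\frac{BK}{1+\varepsilon K\log K}\Big).$$
In both cases the term $B$ on the left is absorbed when $n$ is large and $c$ is small. ∎

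## VI. Rates below One

**Theorem 9.** Let $0<\varepsilon<1$ and $N=\max\{s,B,1/\varepsilon,N_0\}$, where $N_0$ is an absolute constant. There is a local scheme with $O(\log N)$ numbers per message whose imbalance is $O((B+d\log N)\log^3N/\varepsilon)$ on every $(1-\varepsilon,B)$-feasible sequence.

The scheme plans flows on all dyadic time scales. Slower scales see farther and correct the plans of faster ones. Prices steer the plans so that these corrections nearly cancel over time. We set
$$J=\lceil7\log_2N\rceil,\quad\tau_j=2^{j+3},\quad R=6B+1400d\ln N,\quad\eta=\frac{\varepsilon}{500J},\quad\sigma=\frac{6\eta^2}{\ln N}.$$
Then $8N^7\le\tau_J\le16N^7$. We take $N_0\ge32$ so large that $R\le N^2$ and $1/\eta\le N^2$.

Let $M=I-S^{-1}DD^T/(2d)$ be the matrix of FOS, acting on levels. It is stochastic, it is self-adjoint in the weighted space $\ell_2(\mathbf s)$, and its spectrum lies in $[0,1]$.

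### A. Planning One Block

**Lemma 10.** Let $\tau\in\{\tau_0,\dots,\tau_J\}$, $a\in\mathbb R^V$, and $\|\pi\|_1\le N^{19}$. Suppose that an unknown flow $f^*$ satisfies $\|f^*\|_\infty\le\rho\tau$ and $\operatorname{imb}(a-Df^*)\le2B$. In $\tau$ rounds, with $O(1)$ numbers per message, the nodes can compute a flow $f$ with
$$\|f\|_\infty\le\rho\tau,\qquad\operatorname{imb}(a-Df)\le R,\qquad\langle\pi,f-f^*\rangle\le N^3. \tag{12}$$

*Proof.* The nodes first estimate $\mu=a(V)/s$. We have $S^{-1}a=\mu\mathbf 1+S^{-1}Df^*+e$ with $\|e\|_\infty\le2B$. Let $k=\lfloor\tau^2/(80\ln N)\rfloor$, and let $\bar M$ be the average of $M^0,\dots,M^k$.

We bound $\bar MS^{-1}Df^*$ by the entropy method (see [8]). Fix a node $v$ and let $\varphi_l(i)=M^l_{vi}/s_i$, so that $\varphi_{l+1}=M\varphi_l$. The numbers $H_l=\sum_is_i\varphi_l(i)\ln\varphi_l(i)$ lie in $[-\ln s,0]$. From $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ and $s_iM_{ii}\ge1/2$ we get
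$$H_l-H_{l+1}\ge\sum_{i,j}s_iM_{ij}\Big(\sqrt{\varphi_l(j)}-\sqrt{\varphi_{l+1}(i)}\Big)^2\ge\frac1{2d}\sum_{\{i,j\}\in E}\Big(\sqrt{\varphi_l(i)}-\sqrt{\varphi_l(j)}\Big)^2 .$$
By Cauchy–Schwarz, $\|D^T\varphi_l\|_1^2\le4d^2(H_l-H_{l+1})$. Since $(M^lS^{-1}Df^*)_v=\langle D^T\varphi_l,f^*\rangle$, it follows that
$$\|\bar MS^{-1}Df^*\|_\infty\le2d\tau\sqrt{\ln N/(k+1)}\le18d\ln N .$$

Next we replace $\bar M$ by a polynomial of low degree, following Carne [11]. Let $X$ be a sum of $l$ independent random signs, where $l$ is uniform in $\{0,\dots,k\}$. With the Chebyshev polynomials $\mathcal T_j$ we have $\bar M=\mathbb E\,\mathcal T_{|X|}(M)$. Let $M'$ be the same expectation conditioned on $|X|\le\tau/2$. Then $M'\mathbf 1=\mathbf 1$, and by Hoeffding's inequality $M'-\bar M$ has norm at most $4N^{-10}$ in $\ell_2(\mathbf s)$. The second order recurrence of the $\mathcal T_j$ computes $\hat\mu=M'S^{-1}a$ in $\tau/2$ rounds, and
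$$|\hat\mu_i-\mu|\le2B+18d\ln N+4N^{-10}\sqrt s\,(d\tau+2B)\le2B+19d\ln N=:R'.$$

Finally apply Lemma 4 with $\lambda=\rho\tau$, $K=\tau/8$, and the constraints $|a_i-(Df)_i-s_i\hat\mu_i|\le s_i(R'+2B)$. The flow $f^*$ meets them. By (4), $\langle\pi,f-f^*\rangle\le32dn\le N^3$ and $\delta_i\le48d\ln(N^{27})$. Hence $\operatorname{imb}(a-Df)\le2R'+2B+1296d\ln N\le R$. ∎

### B. Combining the Scales

For $0\le j\le J$ let $I_{j,k}=[k\tau_j,(k+1)\tau_j)$ be the $k$-th *block* of scale $j$. During $I_{j,k+1}$ the nodes apply Lemma 10 to $a=b[I_{j,k}]$, with prices $\pi_{j,k}$ defined below, and obtain $f_{j,k}$. Here $f^*=y^*[I_{j,k}]$. We call $b[I_{j,k}]-Df_{j,k}$ the *residual* of the block.

For $j\ge1$ the *corrections* $\Delta_{j,k}$ are collected in a momentum register:
$$\Delta_{j,k}=f_{j,k}-f_{j-1,2k}-f_{j-1,2k+1},\qquad h_{j,0}=0,\qquad h_{j,k+1}=(1-\sigma)h_{j,k}+\Delta_{j,k}.$$
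Quantities with a negative block index are zero. Define a linear map $L_j:\mathbb R^E\to\mathbb R^{E\cup V}$ and the prices by
$$L_jh=\Big(\frac h{2\tau_j},\ \frac{S^{-1}Dh}{3R}\Big),\qquad p_{j,k}=\eta L_j^T\sinh(\eta L_jh_{j,k-1}),\qquad\pi_{j,k}=p_{j,k}-p_{j+1,\lfloor k/2\rfloor}.$$
Here $\sinh$ acts entrywise, and $p_{0,k}=p_{J+1,k}=0$. The register $h_{j,k-1}$ is known at time $k\tau_j$. One more exchange yields $p_{j,k}$, which is first needed at time $k\tau_j+\tau_{j-1}$.

In round $t$, with $k_j=\lfloor t/\tau_j\rfloor$, the scheme sends
$$y(t)=\frac{f_{0,k_0-2}}{\tau_0}+\sum_{j=1}^J\frac{\sigma h_{j,k_j-1}}{\tau_j}+y^F(t). \tag{13}$$
The last term is the FOS flow $y^F(t)=D^TS^{-1}o(t)/(2d)$ of an auxiliary load $o$, which is initially zero. In round $t$ this load is moved by $y^F(t)$ and receives a $1/\tau_J$-fraction of the residual of $I_{J,k_J-2}$.

The next lemma uses the hyperbolic cosine potential of Spencer [22].

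**Lemma 11.** All prices satisfy $\|\pi_{j,k}\|_1\le N^{19}$, and all registers satisfy $\|L_jh_{j,k}\|_\infty\le19\ln N/\eta$.

*Proof.* Modify the process so that a call of Lemma 10 with larger prices returns $f^*$. Then (12) holds for every call. We prove the lemma for the modified process. It follows that the modification is never used.

By (12), $\|L_j\Delta_{j,k}\|_\infty\le1$, and hence $\|\sigma L_jh_{j,k}\|_\infty\le1$. Let $a^-,a,a^+$ be one coordinate of $\eta L_jh_{j,k'}$ for $k'=k-1,k,k+1$. Consecutive values differ by at most $2\eta$. Let $\delta$ be the same coordinate of $L_j\Delta_{j,k}$, so that $a^+=a-\sigma a+\eta\delta$. Taylor's formula and $|\sinh a-\sinh a^-|\le2\eta e^{2\eta}\cosh a$ give
$$\cosh a^+\le(1+5\eta^2)\cosh a-\sigma a\sinh a+\eta\delta\sinh a^- .$$
Moreover, $a\sinh a\ge(\cosh a-N)\ln N$, as one checks separately for $|a|\ge\ln N$ and $|a|<\ln N$. Let $\Phi_{j,k}$ be the sum of $\cosh a$ over the at most $N^2$ coordinates. Then
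$$\Phi_{j,k+1}\le(1-\eta^2)\Phi_{j,k}+\langle p_{j,k},\Delta_{j,k}\rangle+N^3. \tag{14}$$

Call a block of scale $J$ an *epoch*. It contains fewer than $4N^7$ blocks. A correction does not change if each $f_{j,k}$ is replaced by $f_{j,k}-y^*[I_{j,k}]$. So the sums over the blocks of one epoch satisfy
$$\sum_{j\ge1,\,k}\langle p_{j,k},\Delta_{j,k}\rangle=\sum_{j\ge0,\,k}\langle\pi_{j,k},f_{j,k}-y^*[I_{j,k}]\rangle\le4N^{10}.$$
Let $\Sigma$ be the sum of $\Phi_{j,k}$ over all blocks of the epoch with $j\ge1$. Let $\Psi\le\Sigma$ be the sum over the first block of each such scale, and let $\Psi'$ be the corresponding sum for the next epoch. Adding up (14) gives
$$0\le\Psi'\le\Psi-\eta^2\Sigma+8N^{10}.$$
By induction $\Psi\le8N^{10}/\eta^2$ in every epoch. Hence $\Phi_{j,k}\le\Sigma\le16N^{10}/\eta^4\le N^{19}/2$, which bounds the registers. The rows of $L_j$ have $\ell_1$-norm at most $1$, so $\|p_{j,k}\|_1\le N^{19}/2$ as well. ∎

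*Proof of Theorem 9.* We first check that $\|y(t)\|_\infty\le1$. The first term of (13) is at most $1-\varepsilon$. By Lemma 11 the second is at most $228J\eta\le\varepsilon/2$.

For the third, let $w$ be orthogonal to $\mathbf 1$ in $\ell_2(\mathbf s)$. A path from its largest to its smallest entry shows that $\|w\|_\infty^2\le n\|D^Tw\|_2^2$. So the spectral gap of $M$ is at least $1/(2dns)\ge1/(2N^3)$. Summing a geometric series gives $\operatorname{imb}(o(t))\le2N^3\sqrt s\,R/\tau_J\le\varepsilon/2$. Therefore $\|y^F(t)\|_\infty\le\varepsilon/2$.

Now fix $t$. Call $I_{j,k}$ *finished* if $k\le k_j-2$. Both halves of a finished block are finished. The maximal finished blocks are disjoint and cover $[0,t)$ except for at most $16$ final rounds. At most two of them belong to any scale $j<J$.

We have $\sigma\sum_{k'<k}h_{j,k'}=\sum_{k'<k}\Delta_{j,k'}-h_{j,k}$, and the corrections telescope. So apart from $y^F$, the total flow sent before round $t$ is
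$$\sum_{I_{j,k}\text{ maximal finished}}f_{j,k}\ -\ \lambda_0f_{0,k_0-2}\ -\ \sum_{j=1}^J\lambda_jh_{j,k_j-1}\qquad\text{for some }\lambda_j\in[0,1].$$
The finished residuals of scale $J$, after the flows $y^F$ are applied, add up to $o(t)$ plus a fraction of one residual. The injections of the final rounds have imbalance at most $2B+16d$. Hence
$$\operatorname{imb}(x(t))\le(2J+1)R+O(B+d)+\sum_{j=1}^J\|Dh_{j,k_j-1}\|_s .$$
By Lemma 11 the last sum is at most $57JR\ln N/\eta=O(R\log^3N/\varepsilon)$. Observation 1 completes the proof. ∎

## VII. Negative Load

In [3], the *transient state* of a node is its load after it has sent its tokens and before it receives any. Our schemes move at most one token per edge, so this state is easy to control.

**Observation 2.** Let $W$ be the imbalance bound of Theorem 3, 5, or 9. If the total load after the injections of round $t$ is at least $(W+d)s$, then no node has negative load in that round, even in the transient state.

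*Proof.* Node $i$ receives at most $d$ tokens. Its transient load is therefore at least $x_i(t+1)-d\ge s_id-d\ge0$. ∎

The lower bounds do not rely on negative load. Their proofs are unchanged if the adversary adds the same large number of tokens to every node in the first round.

## VIII. Conclusion

We determined the worst-case imbalance that deterministic local schemes can maintain on homogeneous networks of bounded degree at full rate. It is $\Theta((B+1)\sqrt n)$, and a clipped second order diffusion comes within a logarithmic factor of it. For $B\ge1$ and small spare capacity $\varepsilon$, the factor $\sqrt n$ becomes $\min\{1/\varepsilon,\sqrt n\}$, up to polylogarithmic factors.

Several questions remain open. We do not know whether the optimum at full rate can be attained with short messages, or how it depends on the degree when $B$ is small. Below full rate the right power of the logarithm is unknown. It would also be useful to have schemes that do not need to know $B$.
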